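# A short proof that optimizing rank dependent utility in decision trees is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the complexity of sequential decision making under the Rank Dependent Utility (RDU) model. Jeantet and Spanjaard proved that finding an RDU-optimal pure strategy in a decision tree is NP-hard when the probability transformation function is part of the input. We give a new proof that consists of a single identity. In a tree of height three with uniform chance nodes, and for a transformation that rounds probabilities up, the RDU of a strategy is an increasing affine function of the number of clauses it satisfies. The reduction uses only small numbers, so the same problem is in fact strongly NP-hard. We then show that the transformation can be taken continuous and strictly increasing. Finally, we prove ordinary NP-hardness for two specific concave transformations, fixed in advance, with three utility values.

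*Keywords:* Algorithmic decision theory; Rank dependent utility; Decision trees; Computational complexity

## 1. Introduction

An agent who plans under risk has to compare probability distributions over outcomes, or *lotteries*. The classical criterion for doing so is expected utility (EU) [11]. Since Allais [1], it has been known that many decision makers do not treat probabilities linearly, as EU requires. Quiggin's rank dependent utility (RDU) model [10] accounts for this by transforming the probability of reaching each utility level. In a sequential problem, this has a side effect: decisions made in mutually exclusive situations begin to interact.

**Example 1.** A fair coin is tossed. Whatever the result, the agent then chooses between a sure utility of 3 and a fair gamble between utilities 0 and 4. Under EU, nothing is gained by letting the choice depend on the coin. Under RDU, gambling only after heads can be strictly better than both always gambling and never gambling (see Example 2).

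A decision tree therefore cannot be solved for RDU one subtree at a time. Jeantet and Spanjaard [6, 7] showed that the difficulty is intrinsic, by reducing 3-SAT to the search for an RDU-optimal strategy. Our aim is to prove their theorem more simply. We also start from 3-SAT, whose NP-hardness is the only outside result that the proof uses.

Section 2 defines RDU, and Section 3 compares our argument with earlier work. Section 4 introduces decision trees and states the results. The proofs are in Appendix A, which relies only on formula (1) and Section 4.1.

## 2. Rank dependent utility

We define lotteries directly over utilities. For a lottery $L$, let $G_L(u)$ be the probability of obtaining a utility of at least $u$. A *probability transformation function* is a non-decreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. If $L$ takes its values among $u_0<u_1<\dots<u_m$, then

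$$RDU(L)=u_0+\sum_{j=1}^{m}(u_j-u_{j-1})\,\varphi\big(G_L(u_j)\big). \tag{1}$$

The list may contain levels of probability zero, since inserting such a level does not change the value. Taking $\varphi(p)=p$ gives EU.

**Example 2.** In Example 1, let $\varphi(p)=2p-p^2$. Never gambling is worth 3, and always gambling is worth $4\varphi(1/2)=3$. Gambling only after heads is worth $3\varphi(3/4)+\varphi(1/4)=13/4$.

## 3. Position of the paper

The only earlier proof of the theorem that we know of is that of Jeantet and Spanjaard [6], [7, Appendix A]. In their tree, chance selects a variable and the agent selects its truth value. Each clause $c_j$ satisfied by this choice then appears as a leaf of probability $10^{-j}$ and utility $1+10+\dots+10^{j-1}$. The function $\varphi$ has geometrically spaced steps. These separated scales are needed because the probability of reaching the utility of $c_j$ also counts the leaves of all later clauses. Three properties are then established in turn: the value ignores how many times a clause is satisfied, satisfying assignments reach a prescribed value, and enlarging the set of satisfied clauses strictly increases the value.

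We borrow from that proof the first two levels of the tree, and the idea of using a step function to erase multiplicities. The new ingredient is the last level, where clause $c_j$ pays $j$ or $j-1$. Whether it pays one or the other affects the $j$th term of (1) and no other term. The clauses thus do not interfere, so that no separation of scales is needed and one evaluation of (1) replaces the three properties. Removing the exponentially large numbers also gives strong NP-hardness, which the original reduction does not.

Hardness is known for other non-linear criteria in decision trees, such as possibilistic Choquet integrals [3] and skew-symmetric bilinear utility over deterministic plans [5]. It is also known for rank dependent criteria in other models, where it has different sources. In the scenario model of Kasperski and Zieliński [8], one solution must serve in all scenarios, whereas the branches of a tree can be decided separately. In the Markov decision processes of Poiani et al. [9], it is already hard to evaluate a given policy, whereas the lottery of a strategy in a tree is easy to compute. Lastly, our complementary result on fixed transformations encodes integers as the probabilities of an initial chance move. This device is standard for multi-objective Markov decision processes (see Delgrange et al. [2, Lemma 1]).

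## 4. Complexity of computing RDU in a decision tree

### 4.1. Decision tree formalism

A *decision tree* is a finite rooted tree whose internal nodes are *decision nodes* or *chance nodes*. The root may be of either kind. The edges leaving a chance node carry rational probabilities that sum to 1, and each leaf carries a rational utility. A (pure) *strategy* selects one outgoing edge at every decision node that it can reach. It induces a lottery, in which a reachable leaf is weighted by the product of the probabilities on its path. The value of the strategy is the RDU of this lottery.

Problem RDU-OPT asks for a strategy of maximum value, given a decision tree and a function $\varphi$. As in [7], $\varphi$ belongs to the input unless stated otherwise. The input functions used below are specified by listing their steps or breakpoints. The problem is *strongly* NP-hard if it remains NP-hard when all numerators and denominators are bounded by a polynomial in the size of the instance.

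### 4.2. From satisfiability to rank dependent utility

The idea of the reduction is as follows. For the uniform lottery on $\{0,\dots,m-1\}$, every probability $G_L(j)$ is a multiple of $1/m$. Moving some mass from $j-1$ to $j$ increases $G_L(j)$ and leaves the other levels unchanged. If $\varphi$ rounds up to a multiple of $1/m$, the RDU then gains exactly $1/m$, however much of that mass is moved. Each utility level thus acts as a disjunction.

**Proposition 1.** *Problem* RDU-OPT *is NP-hard, even when the size of an instance is measured by its number of decision nodes. It is strongly NP-hard, even for trees of height three with binary decision nodes and uniform chance nodes.*

**Proof.** See Appendix A, where the reduction from 3-SAT is given. □

The first sentence is the theorem of Jeantet and Spanjaard [7, Proposition 1].

### 4.3. Restricting the transformation function

The two results of this section are complements, and play no part in the proof of Proposition 1. A footnote of [7] indicates that the step function used there can be made strictly increasing. In our reduction, this can be done by an explicit formula.

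**Proposition 2.** *Proposition 1 remains true if the input function $\varphi$ is required to be continuous and strictly increasing.*

So far, $\varphi$ depends on the instance. If large numbers are allowed, it can be fixed in advance, by using a weighted version of Example 1.

**Proposition 3.** *Fix $\varphi(p)=2p-p^2$ or $\varphi(p)=\min\{4p/3,1\}$. With probabilities written in binary,* RDU-OPT *is NP-hard even if all utilities belong to $\{0,3,4\}$.*

The second function is concave and piecewise linear. For this class, Jeantet and Spanjaard optimize mixed strategies by linear programming, and pure strategies by mixed integer programming [7, Section 4.3.1]. Proposition 3 shows that the pure case is indeed hard.

## 5. Conclusion

We have shown that the NP-hardness of RDU optimization in decision trees follows from a direct calculation, once each clause is given its own unit interval of utilities. The calculation also yields strong NP-hardness when $\varphi$ is part of the input. All our results concern pure strategies, and for fixed $\varphi$ we have proved only ordinary NP-hardness, for two functions. A natural continuation would be to determine which fixed functions make the problem strongly NP-hard.

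## Appendix A. Proofs

### Proof of Proposition 1

We reduce from the NP-complete problem 3-SAT [4].

INSTANCE: distinct clauses $c_1,\dots,c_m$, each a set of three literals over the variables $x_1,\dots,x_n$.

QUESTION: is there a truth assignment that satisfies every clause?

Let $\varphi(p)=\lceil mp\rceil/m$, which is non-decreasing with $\varphi(0)=0$ and $\varphi(1)=1$. The tree has three stages:

1. chance draws $i$ uniformly from $\{1,\dots,n\}$;
2. the agent chooses a literal $\ell_i\in\{x_i,\overline{x_i}\}$;
3. chance draws $k$ uniformly from $\{1,\dots,m\}$, and the utility is $k$ if $\ell_i\in c_k$, and $k-1$ otherwise.

A strategy $(\ell_1,\dots,\ell_n)$ is the same thing as a truth assignment, namely the one that makes these literals true. Fix a strategy, and let $L$ be its lottery. Let $t_j\in\{0,\dots,n\}$ be the number of true literals in $c_j$, and let $s$ be the number of satisfied clauses.

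For $1\leqslant j\leqslant m$, the utility is at least $j$ exactly when $k>j$, or when $k=j$ and $\ell_i\in c_j$. Hence

$$G_L(j)=\frac{m-j+t_j/n}{m}. \tag{2}$$

Now $\lceil t_j/n\rceil$ equals 1 if $c_j$ is satisfied, and 0 otherwise. Formula (1) with $u_j=j$ therefore gives

$$RDU(L)=\sum_{j=1}^{m}\frac{m-j+\lceil t_j/n\rceil}{m}=\frac{m-1}{2}+\frac{s}{m}. \tag{3}$$

Thus an optimal strategy satisfies as many clauses as possible. The formula is satisfiable if and only if this strategy satisfies it, that is, if and only if the optimal value is $(m+1)/2$.

The tree has $n$ decision nodes and $2nm$ leaves, $\varphi$ has $m$ steps, and no numerator or denominator in the instance exceeds $\max\{n,m\}$. Since the clauses are distinct, $m\leqslant(2n)^3$. The construction time and all the numbers are therefore polynomial in the number $n$ of decision nodes. □

**Example 3.** Take the formula $(x_1\vee x_2\vee x_3)\wedge(\overline{x_1}\vee x_3\vee x_4)\wedge(\overline{x_2}\vee\overline{x_3}\vee\overline{x_4})$, which also serves as an illustration in [7]. Table 1 lists the leaves of the tree.

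**Table 1.** Utility obtained for each chosen literal and each draw of $k$.

| | $x_1$ | $\overline{x_1}$ | $x_2$ | $\overline{x_2}$ | $x_3$ | $\overline{x_3}$ | $x_4$ | $\overline{x_4}$ |
|---|---|---|---|---|---|---|---|---|
| $k=1$ | 1 | 0 | 1 | 0 | 1 | 0 | 0 | 0 |
| $k=2$ | 1 | 2 | 1 | 1 | 2 | 1 | 2 | 1 |
| $k=3$ | 2 | 2 | 2 | 3 | 2 | 3 | 2 | 3 |

Strategy $(x_1,x_2,x_3,x_4)$ satisfies two clauses. It reaches levels 1, 2, 3 with probabilities $\frac{11}{12},\frac{6}{12},0$, and its value is $1+\frac23+0=\frac53$. Strategy $(x_1,x_2,x_3,\overline{x_4})$ satisfies all three. Its probabilities are $\frac{11}{12},\frac{5}{12},\frac1{12}$, and its value is $1+\frac23+\frac13=2$. Both values agree with (3).

### Proof of Proposition 2

Keep the same tree, and use the strictly increasing transformation $\varphi(p)=(\lceil mp\rceil+p)/(m+1)$. By (1) and (2),

$$RDU(L)=\frac{m-1}{2}+\frac{s+\theta}{m+1},\qquad\text{where }\theta=\frac1{nm}\sum_{j=1}^m t_j\in[0,1].$$

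A satisfying assignment has $s=m$ and $\theta>0$, so $s+\theta>m$. Any other assignment has $s\leqslant m-1$, so $s+\theta\leqslant m$. Hence every optimal strategy satisfies the formula whenever it is satisfiable.

By (2), $\varphi$ is evaluated only at multiples of $1/(nm)$. Interpolating linearly between these points gives a continuous, strictly increasing function and changes the value of no strategy. This function is specified by $nm+1$ points, whose coordinates have denominators at most $nm(m+1)$. □

### Proof of Proposition 3

We reduce from the NP-complete problem PARTITION [4].

INSTANCE: positive integers $a_1,\dots,a_n$, written in binary, with sum $A$.

QUESTION: is there a set $I\subseteq\{1,\dots,n\}$ such that $\sum_{i\in I}a_i=A/2$?

Chance draws $i$ with probability $a_i/A$. The agent then chooses between a sure utility of 3 and a fair gamble between 0 and 4. This tree is built in polynomial time. A strategy is described by the set $I$ of indices at which the agent gambles. With $q=\sum_{i\in I}a_i/A$, its value is

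$$3\varphi\Big(1-\frac q2\Big)+\varphi\Big(\frac q2\Big)=
\begin{cases}
3+q(1-q) & \text{if }\varphi(p)=2p-p^2,\\[2pt]
\min\{3+2q/3,\ 4-4q/3\} & \text{if }\varphi(p)=\min\{4p/3,1\}.
\end{cases}$$

Both expressions attain their maximum on $[0,1]$ only at $q=1/2$. An optimal strategy therefore has $q=1/2$ if and only if the answer to PARTITION is yes. □
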